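# The Price of Atomicity in Restaking Networks

Claude

*Autonomous unpublished manuscript*

*What stretching buys that splitting cannot*

## Abstract

Restaking networks let one deposit secure many services. In an *atomic* network, a validator exposes all of its stake to a service or none of it. Bar-Zur and Eyal proposed *elastic* networks, with partial allocations, to better withstand Byzantine services and subsidized attacks. But an atomic network can split its stake among many validators, and it was not known how much of the elastic advantage survives splitting.

We answer this question in their model, for a designer who chooses the validators and their stakes. For $n$ services with arbitrary prizes and attack thresholds, we give formulas for the least stake of a robust network, within a factor of $2$ for elastic networks and $O(\log^4 n)$ for atomic ones. The ratio of the two optima is the *price of atomicity*. We prove that its worst-case value is $\Theta(n^{1/3})$. If all thresholds are at least $\theta$, the worst-case value is $\theta^{-1/2}$ up to a factor of $O(\log^2(2/\theta))$.

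These separations use low thresholds and a large elastic validator. When all validators must be vanishingly small, the worst-case price is exactly $e$ for identical services and at most $5$ for a common threshold. It lies between $\Omega(r/\log r)$ and $O(r)$ when the thresholds span $r$ binary orders of magnitude.

## 1 Introduction

A proof-of-stake service deters its *validators* from misbehaving by threatening to *slash* their deposits. In a *restaking network* [2], several services hold this threat over the same deposit. Sharing saves capital, but it creates two risks. Validators may attack many services and pay only once. And a *Byzantine* service may slash honest validators, destroying stake on which the other services rely.

Bar-Zur and Eyal [1] model both risks, along with an adversary who subsidizes attacks. They propose replacing all-or-nothing, or *atomic*, allocations with partial, *elastic* ones. They support the proposal with numerical examples and with a proof that atomic networks cannot exactly reproduce a certain elastic behavior.

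A designer, however, needs only a robust network, and an atomic network has much freedom in achieving one. It can use many validators of different sizes, each serving its own set of services. The case for elasticity therefore depends on how much stake the *best* atomic network needs, compared with the best elastic one. We call this ratio the *price of atomicity* (§3).

The elastic side is simple (§4). Let $P$ be the total prize of the services. Let $D$ be the largest stake needed to protect separately the members of a Byzantine set and one further service. The elastic optimum is $P+D$, up to a factor of $2$.

Atomic networks face a conflict that elastic ones avoid (§5). A single fault destroys an atomic validator, so a service that uses shared stake must spread over many validators. But once services are spread out, a small random coalition holds a share of most of them and can attack them together. We turn this conflict into a lower bound for all atomic networks.

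To match the bound, we combine two kinds of validators (§6). *Anchors* are too large to gain from an attack, and they hold most of the voting weight. A *crowd* of tiny validators protects the services whose anchors have been destroyed.

Together, these results determine the atomic optimum of every instance up to a polylogarithmic factor (§7). For identical services with threshold $\theta$, of which $k$ may be Byzantine, it is

$$P+D+\min\Big\{kP,\ \sqrt{PD/\theta}\Big\}.$$

A further construction removes the logarithms in the worst case and gives a price of $\Theta(n^{1/3})$.

The elastic network in this separation has a single validator, and the thresholds shrink with $n$. We therefore also study networks in which every validator must be small (§8). There the price is governed by how much the thresholds differ.

In summary, our contributions are:

1. formulas for the least robust stake of any instance, within a factor of $2$ for elastic networks and $O(\log^4 n)$ for atomic networks;
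2. the tight worst-case price $\Theta(n^{1/3})$;
3. the worst-case price $\theta^{-1/2}$, up to logarithmic factors, for thresholds of at least $\theta$; and
4. for small validators, the exact worst-case price $e$ for identical services, and nearly tight bounds in terms of the spread of the thresholds.

## 2 Related Work

***Restaking Networks.*** EigenLayer [2] introduced the atomic model and a sufficient condition for its security. Durvasula and Roughgarden [3] bound cascades of attacks through overcollateralization, and Chitra and Pai [4] do so through rewards.

The closest work is that of Bar-Zur and Eyal [1], whose model we use. Their Proposition 1 shows that an atomic network cannot save stake while keeping *exactly* the same amount on every service before and after a fault. Robustness requires only *enough* stake, so that proposition does not bound the price of atomicity. Our Proposition 2 refines the charging argument behind the sufficient conditions of [1, 2].

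***Capital Efficiency.*** Mamageishvili and Sudakov [5] compare a given secure atomic network with separate proof-of-stake protocols. They show that the savings can be of the order of the square root of the number of validators. Their model has no Byzantine services or partial allocations. Chitra, Penna and Schneider [6] study splitting stake as a tool of attackers, whereas we study it as a tool of the designer.

***Cover-Free Families.*** Surviving $k$ faults is a weighted form of the cover-free property of set systems [7, 8]. Lemma 3 uses the code of Kautz and Singleton [7], and the second step in the proof of Theorem 1 adapts the usual private-element argument for such families. Theorem 3 uses a standard random-expander argument [11]. The calculation behind the constant $e$ also appears in work on fractional local colorings and index coding [9, 10]. What restaking adds is that the same set system must resist coalitions, and this is the source of the exponents $1/2$ and $1/3$.

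## 3 Restaking Networks and Their Cost

We recall the model of [1] (§3.1) and then define the design problem (§3.2). Proofs for this section and the next are in Appendix A. All implied constants are absolute, and $x(A)$ denotes $\sum_{s\in A}x_s$.

### 3.1 Services, Validators and Robustness

An *instance* has a set $S$ of $n$ services, with prizes $\pi_s>0$ and thresholds $\theta_s\in(0,1]$. It also has an adversary budget $\beta\ge0$, a fault bound $f\ge0$, and a possibly empty set of *base* services. Write

$$u_s=\frac{\pi_s}{\theta_s},\qquad d_s=\frac{\pi_s+\beta}{\theta_s}.$$

A set $B$ may be Byzantine if it contains no base service and $u(B)\le f$. Let $\mathbb B$ be the family of these sets. We exclude $B=S$, which leaves nothing to attack.

A *network* has finitely many validators, with stakes $\sigma(v)>0$ and allocations $w(v,s)\in[0,\sigma(v)]$. Every network counts as elastic. It is *atomic* if $w(v,s)\in\{0,\sigma(v)\}$ for all $v$ and $s$. After the services in $B$ slash, the remaining stakes and allocations are

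$$\sigma_B(v)=\max\Big\{0,\ \sigma(v)-\sum_{t\in B}w(v,t)\Big\},\qquad w_B(v,s)=\min\{w(v,s),\sigma_B(v)\}.$$

The stake securing $s\notin B$ is $a_s(B)=\sum_v w_B(v,s)$. In an atomic network, the *type* $T_v$ is the set of services that $v$ serves. The validator *survives* with all its stake if $T_v\cap B=\emptyset$, and otherwise loses everything.

An *attack* chooses amounts $\alpha(v,s)\in[0,w_B(v,s)]$. Its attacked set and its cost are

$$A=\Big\{s\notin B:\ \sum_v\alpha(v,s)\ge\theta_s a_s(B)\Big\},\qquad C=\sum_v\min\Big\{\sigma_B(v),\ \sum_{s\in A}\alpha(v,s)\Big\}.$$

We take the characterization of $(f,\beta)$-robustness in [1, §6] as our definition.

**Definition 1 (Robustness).** A network is *robust* if, for every $B\in\mathbb B$, every attack with $A\neq\emptyset$ has $C>\pi(A)+\beta$.

**Lemma 1.** *Let $B\in\mathbb B$ and $s\notin B$.*

*(a) Every attack with $s\in A$ costs at least $\theta_sa_s(B)$.*

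*(b) Adding $s$ to $B$ destroys exactly $a_s(B)$ further stake.*

*(c) In a robust network, $a_s(B)>d_s$.*

### 3.2 The Design Problem

**Definition 2 (Price of Atomicity).** Let $\mathsf{El}$ be the infimum of the total stake over the robust networks for an instance. Let $\mathsf{At}$ be the infimum over the robust atomic networks. The *price of atomicity* is $\mathsf{At}/\mathsf{El}$.

Our bounds use four parameters:

$$P=\pi(S),\qquad I=u(S),\qquad D=\max_{B\in\mathbb B,\ s\notin B}\big(d(B)+d_s\big),\qquad k=\max_{B\in\mathbb B}|B|.$$

Here $I$ is the stake needed to secure all services in isolation without a subsidy. Note that $d(B)\le D$ for every $B\in\mathbb B$.

A nonempty set $X\subseteq S$ defines a *sub-instance* with the same $f$ and $\beta$. Its parameters $P_X,I_X,D_X,k_X$ are at most those of $S$.

**Lemma 2.** *Deleting the services outside $X$ from a robust network leaves a robust network for $X$. If $S$ is partitioned into sub-instances, a disjoint union of robust networks for the parts is robust for $S$.*

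## 4 The Stake of Elastic Networks

Every network must cover the total prize and absorb the faults. For elastic networks, doing both is enough.

**Proposition 1.** *For every instance, $\max\{P,D\}\le\mathsf{El}\le P+D$.*

## 5 Atomic Networks Need More Stake

The following bound allows any number of validators, of any sizes and types. We defer its proof to Appendix B.

**Theorem 1.** *Let $X$ be a set of $m$ services, and let $h$ be an integer with $1\le h\le m/4$. Suppose that any $2h$ services of $X$ may be Byzantine together. Put $\pi=\min_X\pi_s$, $d=\min_Xd_s$ and $\theta=\max_X\theta_s$. Then*

$$\mathsf{At}\ \ge\ \min\Big\{\frac{hm\pi}{32},\ \frac14\sqrt{\frac{hm\pi d}{\theta}}\Big\}.$$

The adversary spends $h$ faults to cap the stake securing each service. It never uses the other $h$ faults. Their possibility forces most services to spread over many validators, and a random coalition then attacks these services.

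**Corollary 1.** *For $n\ge8$ and $h=\lfloor n^{1/3}\rfloor$, there is an instance with $n$ identical services, threshold $1/h^2$ and $\beta=0$ whose price is at least $h/128$.*

*Proof.* Take unit prizes and $f=2h^3$, so that $d=h^2$ and any $2h$ services may fail. Proposition 1 gives $\mathsf{El}\le n+(2h+1)h^2\le4n$. Since $h^3\ge n/8$, Theorem 1 gives $\mathsf{At}\ge\min\{hn/32,\ \sqrt{h^5n}/4\}=hn/32$. ∎

## 6 Constructing Robust Atomic Networks

We give a sufficient condition for robustness (§6.1). We then use it in two constructions (§6.2, §6.3), one for each term of Theorem 1. We defer all proofs to Appendix C.

### 6.1 A Sufficient Condition

**Definition 3 (Anchors and Light Validators).** An atomic validator $v$ is an *anchor* if $\sigma(v)\ge2\pi(T_v)$. A validator that survives $B$ is *light* after $B$ if $\sum_{s\in T_v}u_s/a_s(B)\le1/4$.

**Proposition 2.** *An atomic network is robust if, for every $B\in\mathbb B$ and $s\notin B$:*

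1. *$a_s(B)\ge4d_s$; and*
2. *the surviving validators of $s$ that are neither anchors nor light hold at most $\theta_sa_s(B)/2$.*

### 6.2 Anchors Alone

If every validator is an anchor, only the first condition matters, and a code satisfies it.

**Lemma 3.** *Suppose that $d_s\le\omega$ for all $s$. Let $j\ge\max\{k,1\}$ and $L\ge1$ be integers, and let $q\ge2jL$ be a prime with $q^L\ge n$. Then $\mathsf{At}\le2qP+8q\omega$.*

**Proposition 3.** *For every instance, $\mathsf{At}=O\big((P+D+kP)\log^2(2n)\big)$.*

### 6.3 Anchors and a Crowd

Each anchor of $s$ costs $2\pi_s$, so giving every service more than $k$ anchors is expensive. Instead, we let the adversary destroy the anchors of some services and protect those services with tiny validators.

The *crowd* with parameters $M_0$ and $\tau$ is defined by a random set $\mathbf T$ that contains each $s$ independently with probability $p_s=\tau d_s/M_0$. For each nonempty $T\subseteq S$, it has one validator of type $T$ and stake $M_0\Pr[\mathbf T=T]$.

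**Lemma 4.** *Fix a set of anchors, and let $b_s(B)$ be their surviving stake on $s$. Let $z\ge16\ln(2/\theta_{\min})$, $\tau\ge16$ and $M_0\ge2\tau D$. Suppose that for every $B\in\mathbb B$,*

$$\sum_{t\notin B}d_t\big(e^{zy_t}-1\big)\le\frac{zM_0}{16\tau},\qquad\text{where}\quad y_t=\frac{u_t}{\max\{b_t(B),\ \tau d_t/2\}}.\tag{1}$$

*Then the anchors and the crowd together form a robust atomic network.*

We arrange the anchors in levels. Higher levels give each service more stake, but they use larger groups and so are easier to destroy.

**Proposition 4.** *For every instance, $\mathsf{At}=O\big((P+D+\sqrt{ID})\log^2(2/\theta_{\min})\big)$.*

## 7 The Price of Atomicity

We now combine the bounds. We defer the proofs of both theorems to Appendix D.

Put two services in the same *class* if they have the same $\lfloor\log_2\pi_s\rfloor$, the same $\lfloor\log_2d_s\rfloor$, and both or neither are base services. Define

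$$\Phi=P+D+\max_{\text{classes }X}\ \min\Big\{k_XP_X,\ \sqrt{I_XD_X}\Big\}.$$

**Theorem 2.** *For every instance with $n\ge2$, we have $\mathsf{At}=\Omega(\Phi)$ and $\mathsf{At}=O(\Phi\log^4n)$.*

In the worst case over instances, the upper and lower bounds match up to a constant.

**Theorem 3.** *The supremum of $\mathsf{At}/\mathsf{El}$ over all instances with $n$ services is $\Theta(n^{1/3})$.*

**Corollary 2.** *Over all instances whose thresholds are at least $\theta$, the supremum of $\mathsf{At}/\mathsf{El}$ is $\Omega(\theta^{-1/2})$ and $O(\theta^{-1/2}\log^2(2/\theta))$.*

*Proof.* Since $I\le P/\theta$, we have $\sqrt{ID}\le(P+D)\theta^{-1/2}$. The upper bound follows from Propositions 1 and 4. The price is always at least $1$, so for the lower bound we may assume $\theta\le1/4$. Apply Corollary 1 with $n=\lfloor\theta^{-1/2}\rfloor^3$. ∎

## 8 Small Validators

A designer may insist on decentralization. Restrict every stake to at most $\delta$, and let $\mathsf{El}^\circ$ and $\mathsf{At}^\circ$ be the limits of the two optima as $\delta\to0$. We defer all proofs to Appendix E.

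### 8.1 Bounds

**Theorem 4.** *For identical services, $\mathsf{At}^\circ\le e\cdot\mathsf{El}^\circ$. For each fixed threshold, the constant $e$ is best possible.*

**Theorem 5.**

*(a) If all thresholds are equal, then $\mathsf{At}^\circ\le5\,\mathsf{El}^\circ$.*

*(b) If $\theta_{\max}/\theta_{\min}<2^r$ for an integer $r$, then $\mathsf{At}^\circ\le10r\,\mathsf{El}^\circ$.*

*(c) For every $r\ge2$, some instance with $\theta_{\max}/\theta_{\min}<2^r$ has $\mathsf{At}^\circ\ge\frac{r-1}{48\log_2(4r)}\,\mathsf{El}^\circ$.*

The price thus remains unbounded for small validators, but only when the thresholds differ widely.

### 8.2 A Sample Network

Bar-Zur and Eyal [1, §6.2] consider $15$ services with unit prizes, threshold $1/3$, budget $\beta=2$ and five faults. Their elastic network has $15$ validators with stake $5.4$ each, or $81$ in total. Isolated staking needs $135$. Equation (4) in Appendix E, with $d=9$ and $g^*=9/105$, shows that every robust atomic network needs at least $105$, whatever the sizes of its validators.

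## 9 Conclusion

Splitting stake does not replace elasticity. In the worst case, the best atomic network needs $\Theta(n^{1/3})$ times the stake of the best elastic one. With small validators and a common threshold, the worst-case advantage is a constant between $e$ and $5$, and for identical services it is exactly $e$.

Several questions remain. The logarithmic gaps in Theorem 2, Corollary 2 and Theorem 5 are open, as is the best constant in Theorem 5(a). Our crowds have exponentially many validators, and we have not tried to reduce that number. Finally, our designer chooses the stakes freely. The price could differ when the validators and their stakes are given.

## A Proofs Deferred from Sections 3 and 4

**Proof of Lemma 1.** (a) Since $\alpha(v,s)\le\sigma_B(v)$, validator $v$ pays at least $\alpha(v,s)$. Sum over $v$.

(b) The definitions give $\sigma_{B\cup\{s\}}(v)=\sigma_B(v)-w_B(v,s)$.

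(c) Every $a_t(B)$ with $t\notin B$ is positive, since otherwise the zero attack would violate robustness. Set $\alpha(v,s)=\theta_sw_B(v,s)$, and set $\alpha$ to zero on the other services. This attacks only $s$ and costs $\theta_sa_s(B)$. The cost must exceed $\pi_s+\beta$. ∎

**Proof of Lemma 2.** Extend an attack on the sub-instance by zero. By Lemma 1(c), its attacked set and its cost do not change. This proves the first claim.

In a disjoint union, an attack with attacked set $A$ costs more than $\pi(A\cap X)+\beta$ in every part $X$ that meets $A$. These costs add up to more than $\pi(A)+\beta$. ∎

**Proof of Proposition 1.** Consider a robust network with total stake $M$. Attacking all services with all allocations costs at most $M$, so $M>P$. Next, let the services of $B\cup\{s\}$ fail one at a time, with $s$ last. By Lemma 1(b,c), they destroy more than $d(B)+d_s$. Hence $M>D$.

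For the upper bound, take one validator with stake $(1+\varepsilon)(P+D)$ and allocations $(1+\varepsilon)d_s$. After $B$, its stake is at least $(1+\varepsilon)(P+d_s)$ for every $s\notin B$. So the remaining allocations are intact, and the remaining stake exceeds $P+\beta$. An attack on $A\ne\emptyset$ uses at least $(1+\varepsilon)\sum_{s\in A}(\pi_s+\beta)$. Both terms of the minimum in its cost therefore exceed $\pi(A)+\beta$. Let $\varepsilon\to0$. ∎

## B Proofs Deferred from Section 5

**Proof of Theorem 1.** By Lemma 2 we may assume $S=X$. Take a robust atomic network with total stake $M$. Since $\pi/\theta\le d$ and $h\le m/4$, the second term of the claimed bound is at most $md/8$. We may therefore assume $M<md/8$.

***Capping the stake on each service.*** Build $B$ in $h$ steps, each time adding the service with the most remaining stake. The stake securing a service never increases as $B$ grows. By Lemma 1(b), each step destroys at least the final value of $\max_{s\notin B}a_s(B)$. Hence

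$$a_s(B)\le M/h\qquad\text{for all }s\notin B.\tag{2}$$

***Most services are spread out.*** Call a validator of $s$ *private* if its type is $\{s\}$, and *shared* otherwise. Call $s\notin B$ *weak* if its private validators hold at most $d/2$. At most $2M/d<m/4$ services have more private stake than this, so at least $m/2$ services are weak.

Fix a weak service $s$. Let $x_1\ge x_2\ge\cdots$ be the stakes of its shared validators that survive $B$. Each of them serves a service other than $s$. So the first $h$ of them, or all of them if there are fewer, can be destroyed by at most $h$ further faults that do not include $s$. The enlarged Byzantine set is allowed, and Lemma 1(c) gives

$$\sum_{i>h}x_i>d/2.$$

In particular, $x_h$ exists. Put $y_i=\min\{x_i,x_h\}$ and $Y=\sum_iy_i$. Then $Y\ge d/2$ and $Y\ge hx_h$.

***A random coalition.*** Let

$$p=\max\Big\{\frac8h,\ \frac{4\theta M}{hd}\Big\}.$$

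We claim that $pM\ge m\pi/4$. If $p>1$, this follows from $M\ge P\ge m\pi$.

Otherwise, let $B$ fail and select each surviving validator independently with probability $p$. The selected validators attack with all their allocations. For a weak $s$, let $Z$ be the sum of the selected $y_i$. Then

$$\mathbb EZ=pY,\qquad\operatorname{Var}Z\le p\,x_hY\le pY^2/h.$$

By Chebyshev's inequality, $\Pr[Z\le pY/2]\le4/(ph)\le1/2$. If $Z>pY/2$, the stake attacking $s$ exceeds $pd/4\ge\theta M/h$, so $s$ is attacked by (2).

The expected prize is thus at least $m\pi/4$, and the expected cost is at most $pM$. By robustness, the cost is at least the prize in every outcome. This proves the claim.

Substituting the two possible values of $p$ gives $M\ge hm\pi/32$ or $M^2\ge hm\pi d/(16\theta)$. ∎

## C Proofs Deferred from Section 6

**Proof of Proposition 2.** Fix $B$ and an attack with $A\ne\emptyset$. Let $G$ be the set of surviving validators that are anchors or light. For $s\in A$, the second condition gives

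$$Z_s:=\sum_{v\in G}\alpha(v,s)\ge\theta_sa_s(B)/2.$$

Divide the prize $\pi_s$ among $G$ in shares $x(v,s)=\pi_s\alpha(v,s)/Z_s$. Then $x(v,s)\le\pi_s$, and by the first condition,

$$x(v,s)\le\frac{2u_s}{a_s(B)}\,\alpha(v,s)\le\frac{\alpha(v,s)}2.$$

Let $x(v)=\sum_{s\in A}x(v,s)$. For an anchor, $x(v)\le\pi(T_v)\le\sigma(v)/2$. For a light validator,

$$x(v)\le2\sigma(v)\sum_{s\in T_v}\frac{u_s}{a_s(B)}\le\frac{\sigma(v)}2.$$

In both cases we also have $x(v)\le\frac12\sum_{s\in A}\alpha(v,s)$. So every $v\in G$ pays at least $2x(v)$, and $C\ge2\pi(A)$.

By Lemma 1(a) and the first condition, $C\ge4(\pi_s+\beta)>2\beta$ for any $s\in A$. Averaging the two bounds gives $C>\pi(A)+\beta$. ∎

**Proof of Lemma 3.** Assign to the services distinct polynomials $g_s$ of degree less than $L$ over $\mathbb F_q$. For each $(x,y)\in\mathbb F_q^2$, create an anchor of type $T=\{s:g_s(x)=y\}$ and stake $2\pi(T)+8\omega/q$. Each service has $q$ anchors, so the total stake is $2qP+8q\omega$.

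Two services share fewer than $L$ anchors. After at most $j$ faults, every remaining service keeps at least $q/2$ anchors, which hold at least $4\omega$. Proposition 2 applies. ∎

**Proof of Proposition 3.** Let $m=\lceil\log_2(k+1)\rceil$. For $0\le i<m$, let $X_i$ contain the services with $2^{-i-1}D<d_s\le2^{-i}D$. Let $X_m$ contain the rest.

At most $2^{i+1}$ services of $X_i$ can fail together. For $i<m$ this follows from $d(B)\le D$, and for $i=m$ from the choice of $m$. Apply Lemma 3 to $X_i$ with $j=2^{i+1}$, $\omega=2^{-i}D$, $L=\lceil\log_2(2n)\rceil$ and a prime $q\in[2jL,4jL]$. The stake is $O(L(2^iP_{X_i}+D))$.

By Lemma 2, the total is $O\big(L(k+1)P+L(m+1)D\big)$, which is within the claimed bound. ∎

**Proof of Lemma 4.** Fix $B$ and $s\notin B$. Since $\sum_{t\in B}p_t\le\tau D/M_0\le1/2$, the surviving crowd stake on $s$ is

$$M_0\,p_s\prod_{t\in B}(1-p_t)\ \ge\ \tau d_s/2.$$

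This gives the first condition of Proposition 2. It also gives $u_t/a_t(B)\le y_t\le2/\tau\le1/8$ for every $t\notin B$.

Choose a surviving crowd validator of $s$ with probability proportional to its stake. Its type $T$ contains each $t\notin B\cup\{s\}$ independently with probability $p_t$. If it is not light, then $\sum_{t\in T\setminus\{s\}}y_t>1/8$. By Markov's inequality and (1), this has probability at most

$$e^{-z/8}\prod_{t\notin B}\big(1+p_t(e^{zy_t}-1)\big)\le e^{-z/8+z/16}\le\theta_{\min}/2.$$

The second condition follows. ∎

**Proof of Proposition 4.** Write $\theta=\theta_{\min}$ and $D'=\max\{D,\theta P\}$. Since $I\le P/\theta$,

$$I/D'\le\theta^{-2},\qquad\sqrt{ID'}\le\sqrt{ID}+P.$$

Let $R\ge1$ be the least power of two with $R^2\ge I/D'$, and let $\ell=1+\log_2R$. Then

$$\ell=O(\log(2/\theta)),\qquad I/R\le RD',\qquad RD'=O\big(P+D+\sqrt{ID}\big).$$

***The anchors.*** For each level $j=0,\dots,\ell-1$, partition $S$ into groups as follows. Scan the services in decreasing order of $d_s$. Add the next service to the current group $G$ if the result satisfies

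$$u(G)\le2^jR\cdot\min_{t\in G}d_t,\tag{3}$$

and otherwise start a new group. Singletons satisfy (3) because $u_s\le d_s$. Give each group an anchor of type $G$ and stake $2\pi(G)+2^j\max_{t\in G}d_t$.

If $s$ starts a new group right after $G$, then $2^jRd_s<u(G)+u_s$. So the values $\max_{t\in G}d_t$, over all groups but the first, sum to at most $2I/(2^jR)$. For the first group the value is at most $D$. Level $j$ therefore has stake at most

$$2P+2^jD+2I/R\le2P+3RD'.$$

***The effect of faults.*** Fix $B$. By (3), the groups of level $j$ that meet $B$ have total $u$-weight at most $2^jR\,d(B)\le2^jRD'$. For $t\notin B$, we have

$$\min\Big\{1,\frac{d_t}{b_t(B)}\Big\}\le\frac1R+\sum_{j=0}^{\ell-1}2^{1-j}\,\mathbf 1[\text{the level-}j\text{ anchor of }t\text{ is destroyed}].$$

To see this, let $j$ be the highest level at which the anchor of $t$ survives. The left side is at most $2^{-j}$. This equals $1/R$ if $j=\ell-1$, and otherwise it equals the term for level $j+1$. If no anchor survives, the term for level $0$ suffices. Multiplying by $u_t$ and summing gives

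$$\sum_{t\notin B}u_t\min\Big\{1,\frac{d_t}{b_t(B)}\Big\}\le\frac IR+2\ell RD'\le3\ell RD'.$$

***The crowd.*** Take $z=16\ln(2/\theta)$, $\tau=2z$ and $M_0=96\tau\ell RD'$. Then $zy_t\le1$, so $e^{zy_t}-1\le2zy_t$. Also, $d_ty_t\le u_t\min\{1,d_t/b_t(B)\}$. The left side of (1) is thus at most $6z\ell RD'=zM_0/(16\tau)$.

By Lemma 4 the network is robust. Its stake is at most $\ell(2P+3RD')+M_0$, which is within the claimed bound. ∎

## D Proofs Deferred from Section 7

Call a service *negligible* if $\pi_s\le(P+D)/n^2$. The negligible services have total prize at most $(P+D)/n$. By Proposition 3, they have a robust atomic network with stake $O((P+D)\log^2n)$. Every other service satisfies

$$(P+D)/n^2<\pi_s\le d_s\le D,\qquad\theta_s\ge\pi_s/d_s>n^{-2}.$$

**Proof of Theorem 2.**

***Upper bound.*** The non-negligible services meet $O(\log^2n)$ classes. For the non-negligible part of each class, the better of Propositions 3 and 4 uses stake $O(\Phi\log^2n)$. Combine these networks and the one for the negligible services by Lemma 2.

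***Lower bound.*** We have $\mathsf{At}\ge\mathsf{El}\ge(P+D)/2$. Fix a class $X$ of size $m$. If $k_X<16$, its term in $\Phi$ is at most $16P$. Otherwise $X$ contains no base service, and we put $h=\lfloor k_X/16\rfloor$. Then $1\le h\le m/4$ and $k_X+1\le32h$.

Within $X$, the values $\pi_s$ and $d_s$ each vary by a factor of at most $2$. So $\theta_s=(\pi_s+\beta)/d_s$ varies by a factor of at most $4$, and $u_s$ by a factor of at most $8$. Any $2h$ services of $X$ therefore have $u$-weight at most $k_X\min_Xu_s\le f$, and Theorem 1 applies. In its notation,

$$k_XP_X\le64\,hm\pi,\qquad I_XD_X\le\frac{8m\pi}{\theta}\cdot64\,hd.$$

Hence $\mathsf{At}=\Omega\big(\min\{k_XP_X,\sqrt{I_XD_X}\}\big)$. ∎

**Proof of Theorem 3.** The lower bound is Corollary 1.

For the upper bound, scale the prizes, $\beta$ and $f$ so that $P+D=1$, and put $\rho=n^{1/3}$. By Proposition 1 it suffices to show $\mathsf{At}=O(\rho)$. Isolating every service gives $\mathsf{At}\le d(S)\le n$, so we may assume that $n$ is large. By Lemma 2, we can treat the following four groups separately.

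***Negligible services.*** These cost $O(\log^2n)$. We exclude them from the other groups.

***Services with $d_s>1/\rho$.*** Fewer than $\rho$ of them can fail together. Lemma 3 with $j=\lceil\rho\rceil$, $L=3$, $\omega=1$ and a prime $q\in[6j,12j]$ gives stake $O(\rho)$.

***Services with $d_s\le\rho^{-3/2}$.*** Their total $u$-weight is at most $\rho^{3/2}$. Proposition 4 gives stake $O(\rho^{3/4}\log^2n)=O(\rho)$.

***Services with $\rho^{-3/2}<d_s\le1/\rho$.*** Create $N=\lceil128\rho^2\rceil$ anchors. Each service independently chooses a uniformly random set of $c_s=\lceil\rho^2d_s\rceil$ of them. Note that

$$\sqrt\rho\le c_s\le2\rho^2d_s\le2\rho.$$

An anchor of type $T$ gets stake $2\pi(T)+2/\rho$. The anchors hold at most $4\rho+2N/\rho=O(\rho)$ in total. A Byzantine set destroys at most $2\rho^2\le N/64$ of them.

Fix a set $K$ of at most $N/64$ anchors. Say that $K$ *exposes* $s$ if it contains at least half of the anchors of $s$. This has probability at most $2^{c_s}64^{-c_s/2}=4^{-c_s}$. Let $W_K$ be the sum of $c_s$ over the exposed services. For large $n$,

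$$\mathbb E\,2^{W_K}\le\prod_s\big(1+2^{-c_s}\big)\le\exp\big(n2^{-\sqrt\rho}\big)\le2.$$

So $\Pr[W_K\ge N+2]\le2^{-N-1}$. There are at most $2^N$ sets $K$, so some choice of anchors has $W_K\le N+1$ for all of them. Fix such a choice.

Now fix $B$, and let $K$ be the set of anchors it destroys. The exposed services have total $d$-weight at most $(N+1)/\rho^2\le130$. Every unexposed service has $b_s(B)\ge c_s/\rho\ge\rho d_s$.

Add the crowd with $z=16\ln(2n^2)$, $\tau=288$ and $M_0=96\tau\rho$. We bound the left side of (1) in two parts.

- An exposed service has $e^{zy_t}\le e^{2z/\tau}=(2n^2)^{1/9}\le\rho$. These services contribute at most $130\rho$.
- An unexposed service has $zy_t\le z/\rho\le1$ for large $n$, so $e^{zy_t}-1\le2z/\rho$. The total $d$-weight is at most $n/\rho=\rho^2$, so these services contribute at most $2z\rho$.

Since $z\ge33$, the sum is at most $6z\rho=zM_0/(16\tau)$. By Lemma 4 the network is robust, and its stake is $O(\rho)$. ∎

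## E Proofs Deferred from Section 8

We first bound $\mathsf{El}^\circ$ from below. We then give a condition for robustness that does not depend on the sizes of the validators.

**Lemma 5.** $\mathsf{El}^\circ\ge\big(P+(k+1)\beta\big)/\theta_{\max}$.

*Proof.* Take a robust network with stakes at most $\delta$, and a set $B\in\mathbb B$ with $|B|=k$. By Lemma 1, $B$ destroys at least $d(B)\ge(\pi(B)+k\beta)/\theta_{\max}$. Let $M_B$ be the remaining stake.

Fix $\eta>0$. Select each validator independently with probability $p=\min\{1,\theta_{\max}+\eta\}$, and let the selected validators attack with all their allocations. If $p=1$, every $s\notin B$ is attacked. Otherwise, the stake attacking $s$ has mean $pa_s(B)$ and variance at most $\delta a_s(B)$. By Chebyshev's inequality and Lemma 1(c), $s$ escapes with probability at most $\delta/(\eta^2d_s)$.

The expected cost is at most $pM_B$, so robustness gives

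$$pM_B\ge\Big(1-\sum_s\frac{\delta}{\eta^2d_s}\Big)\big(\pi(S\setminus B)+\beta\big).$$

Add the destroyed stake to $M_B$, let $\delta\to0$, and then let $\eta\to0$. ∎

**Lemma 6.** *Suppose that an atomic network has $\pi(T_v)\le Q$ for all $v$, and $\theta_sa_s(B)>Q+\beta$ for all $B\in\mathbb B$ and $s\notin B$. Then it is robust, and it stays robust when validators are split into smaller ones of the same type.*

*Proof.* Fix an attack and a service $s_0\in A$. Validator $v$ pays at least $\max_{s\in A}\alpha(v,s)$. Since $\alpha(v,s)=0$ for $s\notin T_v$, this is at least

$$\frac{\sum_{s\in A}\pi_s\alpha(v,s)+\beta\,\alpha(v,s_0)}{Q+\beta}.$$

Every $s\in A$ has $\sum_v\alpha(v,s)>Q+\beta$. Summing over $v$ gives $C>\pi(A)+\beta$. Splitting validators preserves the hypotheses. ∎

**Proof of Theorem 4.** Write $\pi$, $\theta$ and $d$ for the common values. A uniformly random $j$-subset of $S$ contains a given service and avoids $k$ other given services with probability

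$$g(j)=\binom{n-k-1}{j-1}\Big/\binom nj.$$

Let $g^*=\max_jg(j)$. For $j\le n-k-1$,

$$\frac{g(j+1)}{g(j)}=\frac{(n-k-j)(j+1)}{j(n-j)},$$

which is at most $1$ exactly when $(j+1)(k+1)\ge n+1$. So $g^*$ is attained at some $j^*\le n/(k+1)$.

Including each service independently with probability $p=1/(k+1)$ gives a mixture of uniformly random $j$-subsets. Hence $g^*\ge p(1-p)^k\ge1/(e(k+1))$.

***Upper bound.*** Spread a total stake $M$ equally over all types of size $j^*$. Then $a_s(B)\ge Mg^*$, and Lemma 6 applies once $\theta Mg^*>j^*\pi+\beta$. By Lemma 5,

$$\mathsf{At}^\circ\le\frac{e(k+1)(j^*\pi+\beta)}{\theta}\le\frac{e\big(P+(k+1)\beta\big)}{\theta}\le e\cdot\mathsf{El}^\circ.$$

***Tightness.*** In any robust atomic network, average the inequality $a_s(B)>d$ over all $k$-sets $B$ and all $s\notin B$. A validator $v$ contributes $\sigma(v)g(|T_v|)\le\sigma(v)g^*$ to the average. Therefore

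$$\mathsf{At}^\circ\ge\mathsf{At}\ge d/g^*.\tag{4}$$

For fixed $k\ge1$, the difference $g(j)-\frac jn(1-\frac jn)^k$ tends to zero uniformly in $j$ as $n\to\infty$. So $1/g^*\to(k+1)(1+1/k)^k$.

Now consider equal elastic validators that each allocate a $1/(k+1)$ fraction of their stake to every service. These allocations survive $k$ faults. By Lemma 1(a), the network is robust once its total stake exceeds $(k+1)(P+\beta)/\theta$. Hence

$$\frac{\mathsf{At}^\circ}{\mathsf{El}^\circ}\ge\frac{\pi+\beta}{P+\beta}\cdot\frac1{(k+1)g^*}.$$

Take $\pi=1$, $\beta=n^2$ and $f=k/\theta$. As $n\to\infty$, the right side tends to $(1+1/k)^k$, which tends to $e$ as $k\to\infty$. ∎

**Proof of Theorem 5.**

***Parts (a) and (b).*** We show that every instance satisfies

$$\mathsf{At}^\circ\le5\big(P+(k+1)\beta\big)/\theta_{\min}.\tag{5}$$

Isolate each service with $\pi_s\ge\beta/4$. By Lemma 6, any stake above $d_s\le5\pi_s/\theta_{\min}$ suffices for it.

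Let $P'$ be the total prize of the other services. Sort them by decreasing prize and cut them into blocks of size $q=2(k+1)$, padding the last block with dummies. A random type takes one uniformly random member of each block, independently. Distribute a total stake $M$ over the types according to this distribution.

Every prize in a block is at most the average prize in the preceding block. So each type has prize at most $Q=\beta/4+P'/q$. By a union bound, $a_s(B)\ge\frac Mq(1-\frac kq)\ge\frac M{2q}$. Lemma 6 applies once

$$\theta_{\min}M>2q(Q+\beta)=5(k+1)\beta+2P'.$$

With Lemma 2, this proves (5). Part (a) follows from (5) and Lemma 5.

For (b), partition the services into at most $r$ sub-instances, in each of which the thresholds differ by a factor of less than $2$. By (5) and Lemma 5, each needs at most $10$ times its own $\mathsf{El}^\circ$. By Lemma 2, that is at most $10$ times the $\mathsf{El}^\circ$ of the whole instance, and the networks can be combined.

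***Part (c): the instance.*** Let $n=2^{r+1}-2$ and $U=n2^n$. For $j=1,\dots,r$, take $2^j$ services with prize $1$ and threshold $2^j/U$. Each of these $r$ groups has $u$-weight $U$. Set $\beta=0$ and $f=U$.

***Part (c): an elastic network.*** Take any number of identical validators, with total stake $12U$ and total allocation $4u_s$ to each service $s$. After any $B\in\mathbb B$, at least $8U$ remains and the allocations are intact.

Consider an attack, and let $x$ be the fraction of validators that lose all their remaining stake. They pay at least $8xU$. The services with $\theta_s<2x$ have total prize at most $4xU$.

For each attacked service with $\theta_s\ge2x$, the other validators supply at least $4u_s(\theta_s-x)\ge2$, and they pay these amounts in full. Hence $C\ge2\pi(A)$, and $\mathsf{El}^\circ\le12U$.

***Part (c): atomic networks.*** Take a robust atomic network with stakes at most $1$ and total stake $M$. Then $M\ge D\ge U$. We may assume $M\le rU$, since otherwise the bound below already holds.

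Build $B$ by repeatedly adding the service with the largest $a_s(B)/u_s$, until $u(B)\ge U/2$. Since every $u_s\le U/2$, we have $B\in\mathbb B$. For $s\notin B$, put

$$\lambda_s=a_s(B)/u_s=\theta_sa_s(B).$$

Each service $t$ added to $B$ destroyed at least $\lambda_su_t$. Together with Lemma 1(c), this gives $1<\lambda_s\le2M/U\le2r$.

Fix a positive integer $x$, and let $S_x=\{s\notin B:\lambda_s\le x\}$. Suppose that the surviving validators of a type $T$ hold at least $x$. Then some of them together hold between $x$ and $x+1$, and they can attack all of $T\cap S_x$. Robustness forces $|T\cap S_x|\le x$. The other surviving types hold at most $2^nx$ in total. Therefore

$$\sum_{s\in S_x}a_s(B)\le xM+n2^nx\le2xM.$$

It follows that the services with $x/2<\lambda_s\le x$ have $u$-weight at most $4M$. At most $\log_2(4r)$ of the values $x=2,4,8,\dots$ are needed to cover all services outside $B$. These services have $u$-weight at least $(r-1)U$. Hence

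$$M\ge\frac{(r-1)U}{4\log_2(4r)}.$$

Comparing with $\mathsf{El}^\circ\le12U$ completes the proof. ∎
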